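\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{braket}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kb}[2]{\ket{#1}\!\bra{#2}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ran}{ran}

\title{Limitations of measure-first protocols beyond the no-cloning threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
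Gyurik, Molteni and Dunjko found a learning problem on $n$-qubit states that a fully-quantum protocol solves with one copy per data point, whereas a measure-first protocol needs a record of $\Omega(2^{n/2})$ bits.
We ask how much of this separation remains when every physical qubit of the data passes through a fixed noise channel, and the data may be encoded in any way whatsoever.
Error correction preserves the separation when the channel has positive quantum capacity.
One might expect it to disappear once the environment receives a better copy of the data than the learner.
We show that this depends on the type of noise.
For erasure and amplitude damping, at every constant loss rate strictly between $1/2$ and $1$, a fully-quantum protocol needs exactly $2^{\Theta(\sqrt n)}$ physical qubits.
A superpolynomial advantage therefore survives at zero quantum capacity.
For depolarizing noise beyond the no-cloning threshold, and for every channel in the interior of the antidegradable set, it needs $2^{\Omega(n)}$, so the advantage is at most polynomial.
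The same bounds govern the cost of delivering an arbitrary known $n$-qubit state.
The proofs rest on two general theorems.
First, for every noise channel, the learning problem is polynomially equivalent to transmitting $n$ ebits with inverse-polynomial fidelity.
Second, we prove strong converse bounds on this fidelity that apply when the number of channel uses is exponentially larger than $n$.
For depolarizing noise the bound holds for an unlimited number of uses.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner that is given quantum data can keep it quantum until it knows what to ask.
Alternatively, it can measure each data point in a fixed way and work with the classical record, as in the method of classical shadows~\cite{hkp}.
Gyurik, Molteni and Dunjko~\cite{gmd} called these two kinds of learner ``fully-quantum'' and ``measure-first'', and proved an exponential separation between them.
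Their proof shows that no short classical record can replace the data, even if the record is computed from a complete description of the state.
In Montanaro's terminology~\cite{montanaro}, it is an ``anti-Holevo'' theorem.

Quantum data is noisy in practice, and the effect of noise on this separation has recently been studied for tens of qubits~\cite{danaci}.
Asymptotically, two cases are clear.
If the noise has positive quantum capacity, an error-correcting code restores the separation.
If the noise breaks entanglement, it is itself a measurement, and the separation is gone.
These cases leave out a wide range of noise.
A channel that loses $99\%$ of its qubits does not break entanglement.
Yet its capacity is zero by the no-cloning theorem, since the environment can reproduce whatever the receiver sees.
\textit{Can data that has passed through such a channel still be impossible to replace by a classical record of polynomial size?}

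In this paper we show that it can, at every loss rate below one.
We also prove matching limitations for the problem of~\cite{gmd}.
Under heavy loss the advantage is quasi-polynomial and no larger, and under heavy depolarizing noise it is at most polynomial.
These limitations do not follow from the vanishing of the capacity.
The source of the data may send many copies of a state, or any nonlinear function of its description, so the no-cloning theorem does not directly constrain it.

\subsection{High-level overview of the noisy learning setting and main result}

We keep the concept class of~\cite{gmd}, which is based on the Hidden Matching problem~\cite{bjk}.
A data point is specified by a random function $f:\{0,1\}^n\to\{0,1\}$, and a concept by a string $x$.
The learner has to output a random $y$ together with $f(y)\oplus f(y\oplus x)$.
In~\cite{gmd} the data point consists of copies of the phase state of $f$.
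Here it can be \emph{any} state $\rho_f$ on $m$ physical systems, which we call sites.
Each site passes through a noise channel before it reaches the learner.
We ask for the least $m$ that makes learning possible.

\begin{theorem}
\label{thm:informal}
\textnormal{(Informal)} For every non-constant noise channel, measure-first protocols need $\Theta(2^{n/2})$ sites per data point.
The number of sites that fully-quantum protocols need is given in Table~\ref{tab:main}.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Noise & Rate & Sites $m$ & Measure-first cost in terms of $m$\\
\hline
Erasure or amplitude damping & loss $<1/2$ & $\Theta(n)$ & $2^{\Theta(m)}$\\
 & loss $=1/2$ & $O(n^2)$ & $2^{\Omega(\sqrt m)}$\\
 & $1/2<$ loss $<1$ & $\boldsymbol{2^{\Theta(\sqrt n)}}$ & $\boldsymbol{m^{\Theta(\log m)}}$\\
\hline
Depolarizing, & $p\le 1/4$ & $\Theta(n)$ & $2^{\Theta(m)}$\\
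$\rho\mapsto(1-p)\rho+pI/2$ & $1/3<p<2/3$ & $\boldsymbol{2^{\Theta(n)}}$ & $\boldsymbol{m^{\Theta(1)}}$\\
 & $2/3\le p<1$ & $\Theta(2^{n/2})$ & $\Theta(m)$\\
\hline
\end{tabular}
\caption{The cost of fully-quantum learning, optimized over all encodings of the data. The bold entries are the main contribution. The others follow from standard arguments.}
\label{tab:main}
\end{table}

There are three steps.
First, we send $n$ ebits through $2^{O(\sqrt n)}$ lossy sites with fidelity $2^{-O(\sqrt n)}$, and show that so small a fidelity suffices to deliver any $n$-qubit state accurately.
This step applies to every one-way quantum protocol.
Second, we prove a converse for arbitrary noise: if the concept class can be learned from $m$ sites, under any encoding, then those sites can carry $n$ ebits with fidelity $\Omega(1/m^2)$.
Third, we bound this fidelity by $2^{-\Omega(n/\log m)}$ for loss above $1/2$, and by $2^{-\Omega(n)}$, independently of $m$, for depolarizing noise with $p>1/3$.

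\subsection{Related work}
\label{subsec:related}

The concept class and the noiseless separation are from~\cite{gmd}, and the underlying $\Theta(2^{n/2})$ classical bound is from~\cite{bjk}.
In~\cite{danaci} the separation is examined under realistic noise, with specific single-copy measure-first strategies as baselines.
We study the asymptotic problem, and optimize over all encodings and all learners.
Noise has also been studied for the advantage of multi-copy over single-copy measurements~\cite{memoryloss, absence}.
In~\cite{kang} it is shown that bound entanglement does not suffice for certain advantages of that kind, by an argument based on the conditional min-entropy.
Those results concern the cost of estimating parameters.
Our separation holds even against a record computed from the full description of the data.

Optical protocols for Hidden Matching and its variants tolerate constant loss by using one mode for each of the $2^n$ basis states~\cite{al, kkd}.
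Their advantage is counted in photons or in transmitted information, and they use more modes than the classical protocol uses bits.
We use the same unary encoding, but on $\sqrt n$ separate blocks, and we charge for every site, including the empty ones.
Our effect also differs from superactivation~\cite{sy}, because we use a single channel whose capacity remains zero.

For antidegradable channels, it is known that the fidelity of transmitting $n$ ebits is at most $1/2+2^{-n-1}$~\cite{kdww}, and a ``pretty strong'' converse is proved in~\cite{mw}.
Such bounds do not suffice here, because a constant loss in fidelity can be repaired by sending more copies.
An exponential strong converse at positive rates has recently been announced~\cite{kondra}.
As we recall it, that work combines the near-orthogonality of two decoders with polynomial approximation.
We start from the same near-orthogonality, but use none of its results.
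Our regime is the opposite one, in which $m$ is superpolynomial in $n$ and the rate tends to zero.
For the erasure channel, our argument is inspired by the spectral bound for $t$-intersecting families~\cite{friedgut}.

Finally, we use two established tools.
One is the iteration of the noncommutative Khintchine inequality, due to Haagerup and Pisier~\cite{hp}.
The other is the purification of noisy copies by density matrix exponentiation~\cite{lmr, kimmel}.

\section{Main result}
\label{sec:main}

Section~\ref{subsec:models} defines the models and states the main theorem.
Section~\ref{subsec:learnability} gives the fully-quantum protocols.
Section~\ref{subsec:reduction} shows that learning implies the transmission of entanglement, and Section~\ref{subsec:converse} bounds the fidelity of such transmission.
Section~\ref{subsec:prf} treats efficiently preparable data.

\subsection{The learning problem and noise models}
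\label{subsec:models}

\begin{definition}[Notation]
\hspace{0pt}
\begin{itemize}
\item We let $n\ge2$ and $N=2^n$. All Hilbert spaces are finite-dimensional, and $\log$ is to base $2$.
\item $\cL(A)$ is the space of operators on $A$, $\|\cdot\|$ is the operator norm, and $\cT^*$ is the adjoint of a channel $\cT$.
\item $R$ is an $N$-dimensional reference system, and $\Phi$ is the projector onto $N^{-1/2}\sum_i\ket{i}\ket{i}$.
\item The \textit{noise} is a fixed channel $\cN$ from $A$ to $B$ whose output is not constant. Implicit constants may depend on $\cN$.
\item The \textit{phase state} of $f:\{0,1\}^n\to\{0,1\}$ is $\ket{\psi_f}=N^{-1/2}\sum_y(-1)^{f(y)}\ket y$.
\end{itemize}
\end{definition}

Since $\cN$ is not constant, it can simulate a classical channel of positive capacity.
Hence $r$ classical bits can be sent with error $\epsilon$ using $O(r+\log(1/\epsilon))$ sites.

\begin{definition}[Concept class~\cite{gmd}]
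\label{def:concepts}
The concept class is $\mathcal C=\{\pi_x \mid x\in\{0,1\}^n,\ x\neq0\}$, where $\pi_x(f)$ is the distribution of the label $(x,y,f(y)\oplus f(y\oplus x))$ for uniformly random $y\in\{0,1\}^n$.
\end{definition}

We call the pairs $\{y,y\oplus x\}$ the \textit{edges} of $x$.
Let $\Lambda_x$ be the measurement in the basis $(\ket y\pm\ket{y\oplus x})/\sqrt2$, which reports a random endpoint of the observed edge together with the sign.
Applied to $\ket{\psi_f}$, it samples $\pi_x(f)$ exactly.

\begin{definition}[Learning from noisy data]
\label{def:learning}
An \textit{encoding on $m$ sites} is an arbitrary map from functions $f$ to states $\rho_f$ on $A^{\otimes m}$.
A training example is a pair $(\cN^{\otimes m}(\rho_f),z)$, with $f$ uniformly random and $z\sim\pi_x(f)$.
A \textit{fully-quantum protocol} receives independent training examples and a test state $\cN^{\otimes m}(\rho_f)$ for a fresh $f$, and outputs a label.
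We write $\widetilde\pi_x(f)$ for the distribution of this label.
The protocol \textit{learns $\mathcal C$ with error $\epsilon$} if, for every $x\ne0$,
\begin{align}
\E_f\,\|\widetilde\pi_x(f)-\pi_x(f)\|_{TV}\le\epsilon .
\end{align}
It is a \textit{measure-first protocol} if it begins by applying one fixed measurement, independent of $x$, to each data state.
We let $Q_\cN(n)$ and $M_\cN(n)$ be the least $m$ for which some encoding permits error $1/4$ with a fully-quantum and a measure-first protocol, respectively.
\end{definition}

All copies of a data point are included in $\rho_f$ and counted in $m$.
The learner's own operations are noiseless.
Our lower bounds allow any running time, any number of training examples and any amount of quantum memory.
Our protocols use a single training example, from whose label they read $x$, as in~\cite{gmd}.

The \textit{erasure channel} with transmission $q$ is $\rho\mapsto q\rho+(1-q)\kb\bot\bot$.
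The \textit{amplitude damping channel} with transmission $q$ has Kraus operators $\kb00+\sqrt q\kb11$ and $\sqrt{1-q}\kb01$.
Both act on a qubit, and we call $1-q$ the loss.
Our results use only the following general properties.

\begin{definition}[Dark state]
\label{def:dark}
The channel $\cN$ has a \textit{dark state} if there are orthonormal $\ket0,\ket1\in A$ and orthonormal $\ket b,\ket c\in B$ such that
\begin{align}
\bra c\cN(\kb00)\ket c=0\qquad\text{and}\qquad \lambda:=\bra c\cN(\kb10)\ket b\neq0 .
\end{align}
\end{definition}

One can think of $\ket c$ as a detector click that the vacuum $\ket0$ never causes.
With $b=0$ and $c=1$, erasure has $\lambda=q$ and amplitude damping has $\lambda=\sqrt q$.

\begin{definition}[Noise beyond the no-cloning threshold]
\label{def:anti}
The channel $\cN$ is \textit{antidegradable} if there is an isometry $W:A\to B\otimes B'\otimes E$, with $B'\cong B$, whose marginal channels on $B$ and on $B'$ both equal $\cN$.
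Given such a $W$, put
\begin{align}
\cK=\mathrm{span}\{X_BW\ket a\},\qquad \cK'=\mathrm{span}\{X_{B'}W\ket a\},
\end{align}
where $X$ ranges over $\cL(B)$ and $\ket a$ over $A$.
Both spaces contain $\ran W$.
\begin{itemize}
\item $\cN$ is \textit{strictly antidegradable} if $W$ can be chosen so that $\cK\cap\cK'=\ran W$.
\item $\cN$ is \textit{robustly antidegradable} if $\cN(\rho)=(1-t)\cN_0(\rho)+t\tr(\rho)I/\dim B$ for some $0<t<1$ and some antidegradable $\cN_0$. These channels form the interior of the set of antidegradable channels.
\end{itemize}
\end{definition}

Erasure and amplitude damping are strictly antidegradable for $0<q<1/2$, as we check in Appendix~\ref{app:strict}.
The qubit depolarizing channel is antidegradable at $p=1/3$~\cite{bruss}, and so it is robustly antidegradable for $p>1/3$.

\begin{theorem}
\label{thm:main}
For every non-constant channel $\cN$ we have $M_\cN(n)=\Theta(2^{n/2})$. Moreover:
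\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\cN$ has positive quantum capacity, then $Q_\cN(n)=\Theta(n)$.
\item If $\cN$ has a dark state, then $Q_\cN(n)\le2^{O(\sqrt n)}$.
\item If $\cN$ is strictly antidegradable, then $Q_\cN(n)\ge2^{\Omega(\sqrt n)}$.
\item If $\cN$ is robustly antidegradable, then $Q_\cN(n)=2^{\Theta(n)}$.
\item If the Choi state of $\cN$ has positive partial transpose, then $Q_\cN(n)=\Theta(2^{n/2})$.
\end{enumerate}
\end{theorem}

The proof is completed at the end of Section~\ref{subsec:converse}.
It is organized around one quantity.

\begin{definition}[Fidelity of generating entanglement]
For a channel $\cT$, let
\begin{align}
F_N(\cT)=\max_{\Omega,\cD}\ \tr\big[\Phi\,(\id_R\otimes\cD\circ\cT)(\Omega)\big],
\end{align}
where $\Omega$ is a pure state of $R$ and the input of $\cT$, and $\cD$ is a channel with $N$-dimensional output.
\end{definition}

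By the Choi correspondence, the operators $(\id\otimes\cD^*)(\Phi)$ are exactly the $P\ge0$ with $\tr_RP=I/N$.
Every $P\geq0$ with $\tr_RP\le I/N$ is dominated by one of these. Therefore
\begin{align}
\label{eq:F}
F_N(\cT)=\max\big\{\|(\id\otimes\cT^*)(P)\| \;\big|\; P\ge0,\ \tr_RP\le I/N\big\}.
\end{align}
We use four standard facts.
We have $F_N(\cT)\ge1/N$, and $F_{N_1N_2}(\cT_1\otimes\cT_2)\ge F_{N_1}(\cT_1)F_{N_2}(\cT_2)$.
If $\cT$ has input dimension $D$, then $F_N(\cT)\le D/N$, because the decoded state has Schmidt number at most $D$~\cite{th}.
If the Choi state of $\cT$ has positive partial transpose, then $F_N(\cT)=1/N$, because the partial transpose of $\Phi$ has norm $1/N$.
The last case includes every measurement.

\subsection{Fully-quantum learnability at every loss rate}
\label{subsec:learnability}

We start with an explicit protocol for the two loss channels.

\begin{proposition}
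\label{prop:explicit}
Let $\cN$ be erasure or amplitude damping with transmission $q>0$, and let $1\le k\le n$.
Then a fully-quantum protocol learns $\mathcal C$ with error $\epsilon$ from
\begin{align}
m\le k\,2^{\lceil n/k\rceil}\,\big\lceil q^{-2k}\ln(1/\epsilon)\big\rceil
\end{align}
sites.
The encoder acts on copies of $\ket{\psi_f}$, and both the encoder and the learner run in time $\mathrm{poly}(m)$.
Moreover, $Q_\cN(n)=O(n^2)$ when $q=1/2$.
\end{proposition}

The proof is in Appendix~\ref{app:explicit}, and the idea is as follows.
We split the $n$ qubits into $k$ blocks and write each block in unary, as one excitation among $2^{n/k}$ sites.
Losing an empty site does not decohere the amplitudes on the remaining ones.
An edge involves at most $2k$ sites, so it survives with probability at least $q^{2k}$, and the learner can tell when this has happened.
Taking $k\approx\sqrt n$ balances the length of the unary code against the number of repetitions.

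For a general channel with a dark state, the learner may be unable to tell whether an attempt has succeeded.
We therefore argue through the fidelity.

\begin{proposition}
\label{prop:dark}
If $\cN$ has a dark state, then $F_N(\cN^{\otimes m})\ge|\lambda|^{2k}$ for $k=\lceil\sqrt n\,\rceil$ and $m=k2^k$.
\end{proposition}

\begin{theorem}[Delivering a state]
\label{thm:deliver}
Let $F=F_N(\cN^{\otimes m})$ and $0<\epsilon\le1/2$.
There is an encoding of all $n$-qubit pure states $\psi$ on $O((m+n^2)F^{-8}\epsilon^{-2})$ sites, and a decoder that recovers every $\psi$ from the noisy sites to within trace distance $\epsilon$.
\end{theorem}

Both are proved in Appendix~\ref{app:deliver}.
For the theorem, we twirl the low-fidelity code into a depolarizing channel, send many copies through it, and purify them.
The two results show that any protocol with one $n$-qubit message can be run over $2^{O(\sqrt n)}$ uses of a channel with a dark state.
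(A mixed message can be purified with $n$ further qubits.)
Thus every one-way separation of $n$ qubits from $2^{\Omega(n)}$ bits, such as that of~\cite{montanaro}, stays superpolynomial at every loss rate below one.

\subsection{Learning requires the transmission of entanglement}
\label{subsec:reduction}

The previous section used entanglement to learn.
We now show that, up to polynomial factors, there is no other way.

\begin{theorem}
\label{thm:reduction}
Let $\cT$ be any channel with input dimension $D$, and let $f\mapsto\rho_f$ be any encoding.
Suppose that for each $x\neq0$ a measurement of $\cT(\rho_f)$ outputs a pair $(y,b)$, and that $b=f(y)\oplus f(y\oplus x)$ with probability $(1+\beta)/2$ for uniformly random $f$ and $x\ne0$. Then
\begin{align}
\beta\le 8\ln(2DN)\sqrt{F_N(\cT)} .
\end{align}
\end{theorem}

We outline the proof first.
The best encoding of $f$ is the top eigenvector of a matrix that is quadratic in the signs $(-1)^{f(i)}$.
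This eigenvector can depend on $f$ in a complicated way.
The eigenvalue, however, is controlled by a single block matrix in which the index $i$ has become a quantum reference system.
The square of that block matrix turns out to be a valid decoder for entanglement.

We use the following matrix Khintchine inequality~\cite[Theorem~4.1.1]{tropp}.
For fixed $d_1\times d_2$ matrices $B_i$ and independent uniform signs $s_i$,
\begin{align}
\label{eq:tropp}
\E\Big\|\sum_is_iB_i\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big\{\Big\|\sum_iB_iB_i^\dagger\Big\|,\Big\|\sum_iB_i^\dagger B_i\Big\|\Big\}^{1/2}.
\end{align}
Applying it twice, as in~\cite{hp}, gives a quadratic version.

\begin{lemma}
\label{lem:chaos}
Let $A_{ij}=A_{ji}$, for $i,j\in\{0,1\}^n$, be Hermitian $D\times D$ matrices with $A_{ii}=0$, and let $\mathbf A=\sum_{i,j}\kb ij\otimes A_{ij}$. Then
\begin{align}
\E\Big\|\sum_{i,j}s_is_jA_{ij}\Big\|\le8\ln(2DN)\max\Big\{\|\mathbf A^2\|,\Big\|\sum_{i,j}A_{ij}^2\Big\|\Big\}^{1/2}.
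\end{align}
\end{lemma}

\begin{proof}
For a uniformly random index set $S$ we have $\sum_{i,j}s_is_jA_{ij}=4\,\E_S\sum_{i\in S,j\notin S}s_is_jA_{ij}$.
For fixed $S$, the signs $s_j$ with $j\notin S$ can be replaced by independent signs $t_j$.
The other terms $s_it_jA_{ij}$ have mean zero given $(s_i)_{i\in S}$ and $(t_j)_{j\notin S}$.
By Jensen's inequality, the left-hand side is therefore at most $4\,\E\|\sum_{i,j}s_it_jA_{ij}\|$.

Put $B_i=\sum_jt_jA_{ij}$ and $C_j=\sum_i\ket i\otimes A_{ij}$.
For fixed $t$, Eq.~\eqref{eq:tropp} gives
\[
\E_s\Big\|\sum_is_iB_i\Big\|\le\sqrt{2\ln(2D)}\,\Big\|\sum_iB_i^2\Big\|^{1/2}=\sqrt{2\ln(2D)}\,\Big\|\sum_jt_jC_j\Big\|.
\]
Now apply Eq.~\eqref{eq:tropp} to the $ND\times D$ matrices $C_j$.
They satisfy $\sum_jC_jC_j^\dagger=\mathbf A^2$ and $\sum_jC_j^\dagger C_j=\sum_{i,j}A_{ij}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
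Each pair $e=\{i,j\}$ with $i\ne j$ is an edge of exactly one concept, $x=i\oplus j$.
In the measurement for that concept, let $E_{e,b}$ be the POVM element for reporting the bit $b$ and an endpoint of $e$.
Put $G_{ij}=G_{ji}=E_{e,0}-E_{e,1}$ and $G_{ii}=0$.
With $s_i=(-1)^{f(i)}$ and $A_{ij}=\cT^*(G_{ij})$, we have
\begin{align}
\label{eq:bias}
\beta=\frac{1}{2(N-1)}\,\E_f\tr\Big[\rho_f\sum_{i,j}s_is_jA_{ij}\Big]\le\frac1{2(N-1)}\,\E\Big\|\sum_{i,j}s_is_jA_{ij}\Big\|.
\end{align}

Recall the Kadison--Schwarz inequality: $\Psi(X)^2\le\Psi(X^2)$ for Hermitian $X$ and unital completely positive $\Psi$.
Applied to the POVM, it gives $G_{ij}^2\le E_{e,0}+E_{e,1}$.
Summing over the edges of each of the $N-1$ concepts yields
\begin{align}
\label{eq:sumG}
\sum_{i,j}G_{ij}^2\le2(N-1)I .
\end{align}
Write $F=F_N(\cT)$.
Kadison--Schwarz for $\cT^*$ and the bound $F\geq 1/N$ now give
\[
\Big\|\sum_{i,j}A_{ij}^2\Big\|\le2(N-1)\le2N(N-1)F .
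\]

Next, let $\mathbf G=\sum_{i,j}\kb ij_R\otimes G_{ij}$, which is Hermitian, and let $P=\mathbf G^2/(2N(N-1))$.
Then $P\ge0$, and Eq.~\eqref{eq:sumG} says that $\tr_RP\le I/N$.
So $P$ is feasible in Eq.~\eqref{eq:F}.
Since $\mathbf A=(\id\otimes\cT^*)(\mathbf G)$, Kadison--Schwarz gives
\[
\|\mathbf A^2\|\le\|(\id\otimes\cT^*)(\mathbf G^2)\|\le2N(N-1)F .
\]
Finally, $\sqrt{2N(N-1)}\le2(N-1)$.
The claim follows from Eq.~\eqref{eq:bias} and Lemma~\ref{lem:chaos}.
\end{proof}

For fixed $x$, the training data is independent of the test function $f$.
Any protocol therefore acts on the test state as a measurement that depends only on $x$.
If it learns with error $1/4$, then $\beta\ge1/2$.
Writing $d=\dim A$, learning from $m$ sites thus requires
\begin{align}
\label{eq:necessary}
F_N(\cN^{\otimes m})\ge\big(16\ln(2Nd^m)\big)^{-2}.
\end{align}
Together with $F_N(\cN^{\otimes m})\le d^m/N$, this gives $Q_\cN(n)=\Omega(n)$.
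It also determines $Q_\cN(n)$ up to a polynomial for every noise channel.

\begin{corollary}
\label{cor:complete}
Let $J=\min_m\,(m+n)/F_N(\cN^{\otimes m})$. Then $\Omega(J^{1/3})\le Q_\cN(n)\le O(J^8)$.
Moreover, every $n$-qubit pure state can be delivered to within trace distance $\epsilon$ on $\mathrm{poly}(Q_\cN(n),1/\epsilon)$ sites.
\end{corollary}

\begin{proof}
At $m=Q_\cN(n)=\Omega(n)$, Eq.~\eqref{eq:necessary} gives $F_N(\cN^{\otimes m})=\Omega(m^{-2})$.
This proves the lower bound and, by Theorem~\ref{thm:deliver}, the last statement.
For the upper bound, deliver $\ket{\psi_f}$ by Theorem~\ref{thm:deliver} with $\epsilon=1/4$ and measure $\Lambda_x$.
\end{proof}

In this sense the problem of~\cite{gmd} is complete.
Whenever it survives a noise channel, every task on $n$-qubit data survives that channel at polynomially related cost.

\subsection{Limitations of fully-quantum protocols beyond the no-cloning threshold}
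\label{subsec:converse}

By Eq.~\eqref{eq:necessary}, a lower bound on $Q_\cN(n)$ needs an upper bound of $o(1/m^2)$ on the fidelity, for $m$ far larger than $n$.

\begin{theorem}[Strong converse at vanishing rate]
\label{thm:converse}
In each of the following cases there is a constant $c>0$, depending only on $\cN$, such that the bound holds for all $n\ge2$ and $m\ge1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\cN$ is strictly antidegradable, then $F_N(\cN^{\otimes m})\le2^{-cn/\log(2m)}$.
\item If $\cN$ is robustly antidegradable, then $F_N(\cN^{\otimes m})\le2^{-cn}$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:dark} shows that the factor $\log(2m)$ in (a) cannot be removed.

The proof runs as follows.
Give the same decoder to the two receivers $B$ and $B'$.
Their tests for being entangled with $R$ are nearly orthogonal, so the expectation of the product of the tests is at most $1/N$.
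This expectation is a polynomial in the single-site map that feeds the two receivers.
At a certain unphysical map, the same polynomial equals $F_N^2$.
The polynomial has degree up to $m$, but it is bounded by one on a complex domain that contains both maps and does not depend on $m$.
Its smallness therefore propagates from the physical map to the unphysical one.
In case (a) we know it to be small on a disc of radius about $1/m$, and in case (b) on a disc of constant radius.

\begin{lemma}
\label{lem:circles}
Let $0<\theta<1$ and $0<\varrho,\eta\le1$.
Suppose that a polynomial $g$ satisfies $|g(z)|\le1$ for $|z|\le1/\theta$, and $|g(z)|\le\eta$ for $|z-1|\le\varrho$.
Then $|g(0)|\le\eta^\gamma$, where $\gamma=\ln(1/\theta)/\ln(2/(\theta\varrho))$.
\end{lemma}

\begin{proof}
The map $z(u)=(\theta-u)/(\theta(1-\theta u))$ sends the closed unit disc onto the disc $|z|\le1/\theta$.
It satisfies $z(\theta)=0$ and, for $|u|\le1$,
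\[
|z(u)-1|=\frac{|u|(1-\theta^2)}{\theta|1-\theta u|}\le\frac{2|u|}\theta .
\]
So $|g(z(u))|$ is at most $\eta$ for $|u|=\theta\varrho/2$, and at most $1$ for $|u|=1$.
Apply Hadamard's three-circle theorem with radii $\theta\varrho/2<\theta<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $F=F_N(\cN^{\otimes m})$.
Let $P=(\id\otimes\cD^*)(\Phi)$ act on $RB^m$, where $\cD$ is an optimal decoder, and let $P'$ be the same operator on $RB'^m$.
Note that $0\le P\le I$.
Let $\ket\Omega$ be a unit eigenvector of $\bar P=(\id\otimes\cN^{*\otimes m})(P)$ with eigenvalue $F$.

\medskip\noindent\textit{Step 1: the two tests are nearly orthogonal.}
Dilate the two copies of $\cD$ to isometries $U$ and $U'$, with decoded registers $R_1$ and $R_2$.
Since $U$ and $U'$ act on different systems,
\[
PP'=(U\otimes U')^\dagger\,\Phi_{RR_1}\Phi_{RR_2}\,(U\otimes U').
\]
The identity $\Phi_{RR_1}\Phi_{RR_2}\Phi_{RR_1}=N^{-2}\Phi_{RR_1}$ then gives $\|PP'\|\le1/N$.

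For any linear map $\Gamma:\cL(B\otimes B')\to\cL(A)$, define
\begin{align}
\phi(\Gamma)=\bra\Omega(\id_R\otimes\Gamma^{\otimes m})(PP')\ket\Omega .
\end{align}
This is a polynomial in $\Gamma$.
The completely bounded norm is multiplicative under tensor products, so
\begin{align}
\label{eq:small}
|\phi(\Gamma)|\le\|\Gamma\|_{\mathrm{cb}}^m/N .
\end{align}
In particular, $|\phi(\Gamma)|\le1/N$ if $\Gamma$ is unital and completely positive.

\medskip\noindent\textit{Step 2: a domain on which $\phi$ is bounded.}
Let $W$ be an isometry as in Definition~\ref{def:anti} with $\cK\cap\cK'=\ran W$.
In case (a) it exists by assumption, and in case (b) we construct it in Step 4.
For an operator $T$ on $B\otimes B'\otimes E$, define a linear map by
\[
\Gamma_T(X\otimes Y)=W^\dagger X_B\,T\,Y_{B'}W .
\]
Expanding $P$ and $P'$ in product operators shows that
\begin{align}
\label{eq:bounded}
\phi(\Gamma_T)=\bra\Omega W^{\dagger\otimes m}\,P\,T^{\otimes m}\,P'\,W^{\otimes m}\ket\Omega,\qquad\text{and hence}\qquad|\phi(\Gamma_T)|\le\|T\|^m .
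\end{align}
Let $\Pi=WW^\dagger$, and let $\Pi_\cK$ and $\Pi_{\cK'}$ project onto $\cK$ and $\cK'$. Put
\[
C=\Pi_\cK\Pi_{\cK'}-\Pi=(\Pi_\cK-\Pi)(\Pi_{\cK'}-\Pi).
\]
The two factors on the right are projectors whose ranges intersect only in $0$, so $\|C\|<1$.
Fix $\theta$ with $\|C\|<\theta<1$.

Consider the two maps
\[
\Gamma_0(X\otimes Y)=\cN^*(X)\,\cN^*(Y),\qquad\Gamma_1(X\otimes Y)=W^\dagger X_BY_{B'}W .
\]
They equal $\Gamma_T$ for $T=\Pi$ and $T=\Pi_\cK\Pi_{\cK'}=\Pi+C$, respectively.
The map $\Gamma_1$ is unital and completely positive.
Define
\[
g(z)=\phi\big((1-z)\Gamma_0+z\Gamma_1\big)=\phi(\Gamma_{\Pi+zC}).
\]
Eq.~\eqref{eq:bounded} gives $g(0)=\bra\Omega\bar P^2\ket\Omega=F^2$.
Since $\Pi C=C\Pi=0$, we have $\|\Pi+zC\|=\max\{1,|z|\|C\|\}$.
Hence $|g(z)|\le1$ for $|z|\le1/\theta$.

\medskip\noindent\textit{Step 3: proof of (a).}
Let $\kappa=\max\{1,\|\Gamma_1-\Gamma_0\|_{\mathrm{cb}}\}$.
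For $|z-1|\le1/(\kappa m)$, Eq.~\eqref{eq:small} gives
\[
|g(z)|\le(1+1/m)^m/N\le e/N\le N^{-1/4},
\]
where we used $N\geq 4$.
Lemma~\ref{lem:circles} now yields $F^2\le N^{-\gamma/4}$ with $\gamma=\ln(1/\theta)/\ln(2\kappa m/\theta)$.
The constants $\theta$ and $\kappa$ depend only on $W$, so this proves (a).

\medskip\noindent\textit{Step 4: a full-rank extension in case (b).}
Let $\mathcal M_0$ be a channel from $A$ to $BB'$ whose two marginals equal $\cN_0$, and put
\[
\mathcal M(\rho)=(1-t)\mathcal M_0(\rho)+t\tr(\rho)\,I/(\dim B)^2 .
\]
Both marginals of $\mathcal M$ equal $\cN$, and its Choi matrix is positive definite.
Let $W$ be a Stinespring isometry of $\mathcal M$, so that $\Gamma_1=\mathcal M^*$.
For an orthonormal basis $\{\ket a\}$ of $A$ and operators $Z_a$ on $BB'$, the complete positivity of $\mathcal M_0^*$ gives
\[
\Big\|\sum_aZ_aW\ket a\Big\|^2=\sum_{a,a'}\bra a\mathcal M^*(Z_a^\dagger Z_{a'})\ket{a'}\ge\frac t{(\dim B)^2}\sum_a\tr Z_a^\dagger Z_a .
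\]
Thus the linear map $Z\otimes\ket a\mapsto ZW\ket a$ is injective on $\cL(B\otimes B')\otimes A$.
An operator that acts only on $B$ and also only on $B'$ is a scalar.
It follows that $\cK\cap\cK'=\ran W$, so Step 2 applies.

\medskip\noindent\textit{Step 5: $\phi$ is small on a complex neighborhood of $\Gamma_1$.}
Let $\mathcal Z$ be the complex vector space of linear maps $\Delta:\cL(B\otimes B')\to\cL(A)$ with $\Delta(X\otimes I)=\Delta(I\otimes X)=0$ for all $X$.
We claim that there is a $\delta\in(0,1]$, depending only on $W$, such that every $\Delta\in\mathcal Z$ with $\|\Delta\|_{\mathrm{cb}}\le\delta$ satisfies
\begin{align}
|\phi(\Gamma_1+\Delta)|&\le1,\label{eq:nbhd1}\\
|\phi(\Gamma_1+\Delta)|&\le1/N\quad\text{if $\Delta$ preserves Hermiticity.}\label{eq:nbhd2}
\end{align}
For Eq.~\eqref{eq:nbhd2}, note that $\Gamma_1+\Delta$ is unital, and that its Choi matrix stays positive definite when $\delta$ is small.
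So Eq.~\eqref{eq:small} applies.
For Eq.~\eqref{eq:nbhd1}, the injectivity in Step 4 lets us define an operator $T_\Delta=\Pi_\cK T_\Delta\Pi_{\cK'}$ by prescribing its matrix elements:
\[
\bra aW^\dagger X_B\,T_\Delta\,Y_{B'}W\ket{a'}=\bra a\Delta(X\otimes Y)\ket{a'} .
\]
It depends linearly on $\Delta$.
Setting $X=I$ or $Y=I$ shows that $\Pi T_\Delta=T_\Delta\Pi=0$.
Hence $\Gamma_1+\Delta=\Gamma_T$ for $T=\Pi+C+T_\Delta$, and $\|T\|=\max\{1,\|C+T_\Delta\|\}$.
This equals $1$ for small $\delta$, because $\|C\|<1$.
Eq.~\eqref{eq:bounded} then proves the claim.

Now let $\Delta\in\mathcal Z$ be arbitrary with $\|\Delta\|_{\mathrm{cb}}\le\delta/4$.
The map $Z\mapsto\Delta(Z^\dagger)^\dagger$ lies in $\mathcal Z$ and has the same norm.
So we can write $\Delta=\Delta_1+i\Delta_2$, where $\Delta_1,\Delta_2\in\mathcal Z$ preserve Hermiticity and have norm at most $\delta/4$.
Put $h(w)=\phi(\Gamma_1+\Delta_1+w\Delta_2)$.
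By Eqs.~\eqref{eq:nbhd1} and~\eqref{eq:nbhd2}, we have $|h|\le1$ on the disc $|w|\le3$, and $|h|\le1/N$ on the real segment $[-3,3]$.
The function
\[
\omega(w)=1-\frac2\pi\arg\frac{3+w}{3-w}
\]
is bounded and harmonic on the upper half of this disc.
It equals $1$ on the segment and $0$ on the arc.
The maximum principle for the subharmonic function $\ln|h|+\omega\ln N$ gives $|h(i)|\le N^{-\omega(i)}$.
Since $\omega(i)=1-\frac4\pi\arctan\frac13>\frac12$, we conclude that
\begin{align}
\label{eq:ball}
|\phi(\Gamma_1+\Delta)|\le N^{-1/2}\qquad\text{for all }\Delta\in\mathcal Z\text{ with }\|\Delta\|_{\mathrm{cb}}\le\delta/4 .
\end{align}

\medskip\noindent\textit{Step 6: proof of (b).}
Both $\Gamma_0$ and $\Gamma_1$ send $X\otimes I$ and $I\otimes X$ to $\cN^*(X)$, so $\Gamma_1-\Gamma_0\in\mathcal Z$.
By Eq.~\eqref{eq:ball}, $|g(z)|\le N^{-1/2}$ for $|z-1|\le\delta/(4\kappa)$.
Lemma~\ref{lem:circles} gives $F^2\le N^{-\gamma/2}$ with $\gamma=\ln(1/\theta)/\ln(8\kappa/(\theta\delta))$, which depends on neither $m$ nor $n$.
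\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a measure-first protocol, let $\cT$ be the noise followed by the fixed measurement.
Then $F_N(\cT)=1/N$, and Theorem~\ref{thm:reduction} gives $m=\Omega(\sqrt N)$.
For the matching upper bound, write $\{0,1\}^n=V_1\oplus V_2$ with subspaces of dimension at most $\lceil n/2\rceil$.
Encode classically a uniformly random $r\in\{0,1\}^n$ and the values of $f$ on $r\oplus(V_1\cup V_2)$.
This takes $O(\sqrt N)$ sites.
If $x=v_1\oplus v_2$ with $v_j\in V_j$, then $y=r\oplus v_1$ is uniform, and the record contains both $f(y)$ and $f(y\oplus x)$.
Hence $Q_\cN(n)\le M_\cN(n)=\Theta(\sqrt N)$.

For (i), send $\ket{\psi_f}$ with a quantum code of positive rate.
The lower bound $\Omega(n)$ was shown after Eq.~\eqref{eq:necessary}.
Part (ii) follows from Proposition~\ref{prop:dark} and Corollary~\ref{cor:complete}.
For the remaining parts, take $m=Q_\cN(n)$, so that $F_N(\cN^{\otimes m})=\Omega(m^{-2})$ by Eq.~\eqref{eq:necessary}.
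Theorem~\ref{thm:converse}(a) gives $\log^2m=\Omega(n)$, which is (iii).
Theorem~\ref{thm:converse}(b) gives $\log m=\Omega(n)$, which is (iv).
In case (v) we have $F_N(\cN^{\otimes m})=1/N$, and so $m=\Omega(\sqrt N)$.
\end{proof}

Table~\ref{tab:main} follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:explicit}.
The erasure channel has positive capacity for $q>1/2$~\cite{bds}, and amplitude damping simulates it (see Appendix~\ref{app:explicit}).
The depolarizing channel has positive capacity for $p\le1/4$ by the hashing bound~\cite{bdsw}, and it breaks entanglement for $p\ge2/3$.

\subsection{Restricting the data to efficiently preparable states}
\label{subsec:prf}

The phase state of a uniformly random function cannot be prepared efficiently.
Following~\cite{gmd}, we replace $f$ by a quantum-secure pseudorandom function.
This is an efficiently computable keyed function that no polynomial-time algorithm with quantum query access can distinguish from a random one with non-negligible advantage.
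Such functions exist if quantum-secure one-way functions do~\cite{zhandry}.

\begin{corollary}
\label{cor:prf}
Assume that quantum-secure pseudorandom functions exist, and let $\cN$ be erasure or amplitude damping with any constant transmission $q>0$.
Then there is a learning problem with polynomial-time preparable data that a polynomial-time fully-quantum protocol learns from the noisy data with error $0.01$.
No polynomial-time measure-first protocol learns it with error $1/4$, even from polynomially many noiseless copies of each data state.
\end{corollary}

\begin{proof}
For security parameter $s$, put $k=\lceil\log s\rceil$ and $n=k^2$.
Let $f$ be the pseudorandom function with a random key, restricted to $n$-bit inputs.
Proposition~\ref{prop:explicit} gives an encoding and a learner of size $\mathrm{poly}(s)$, and its proof applies to every $f$.

Suppose that an efficient measure-first protocol has error $1/4$.
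We build a distinguisher as in~\cite{gmd}.
It picks a random $x\ne0$, generates training data from keys of its own, and prepares the test states using its oracle $f$.
It runs the protocol and accepts if the output satisfies $b=f(y)\oplus f(y\oplus x)$.
For a pseudorandom oracle it accepts with probability at least $3/4$.
For a random oracle, apply Theorem~\ref{thm:reduction} to the fixed measurement, which acts on $\mathrm{poly}(s)$ qubits.
The acceptance probability is then at most $1/2+\mathrm{poly}(s)2^{-n/2}=1/2+o(1)$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have studied the separation of~\cite{gmd} under independent noise and arbitrary encodings of the data.
Zero quantum capacity does not make quantum data classically compressible: $m$ qubits that each survive with probability $1\%$ can still be worth $m^{\Omega(\log m)}$ classical bits.
For the problem of~\cite{gmd} this is optimal.
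The effect relies on the absence of dark counts, since mixing any constant amount of white noise into such a channel reduces the advantage to at most a polynomial one.

Two questions remain open.
Our lower bounds concern the concept class of~\cite{gmd}, and hence the delivery of arbitrary states.
They do not rule out a larger advantage for some other task designed for the noise.
Also, for channels such as the depolarizing channel just below $p=1/3$, Corollary~\ref{cor:complete} reduces the problem to a fidelity that we have not evaluated.

\appendix

\section{Proof of Proposition~\ref{prop:explicit}}
\label{app:explicit}

Split $y\in\{0,1\}^n$ into $k$ nonempty blocks $y_1,\dots,y_k$, each of at most $\lceil n/k\rceil$ bits.
For block $j$, use one site for each possible value of $y_j$.
Let $\ket{e_y}$ be the state in which site $y_j$ of block $j$ is $\ket1$, for every $j$, and all other sites are $\ket0$.
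The encoding consists of $\ell=\lceil q^{-2k}\ln(1/\epsilon)\rceil$ copies of
\[
N^{-1/2}\sum_y(-1)^{f(y)}\ket{e_y}.
\]
Each copy is obtained from $\ket{\psi_f}$ by reversible conversion from binary to unary.

The learner reads $x$ from a training label and treats each copy of the test state as follows.
Let $Y$ be the set of strings $y$ none of whose $k$ sites was erased.
For amplitude damping, $Y=\{0,1\}^n$.
The learner tests whether every block has exactly one excitation among its unerased sites.
If so, it converts $\ket{e_y}$ back to $\ket y$ and measures $\Lambda_x$.
It accepts the result if both endpoints of the observed edge lie in $Y$.

For erasure, fix the set of erased sites.
In the component that passes the test, all erased sites are in state $\ket0$.
This component is therefore the pure, unnormalized vector $N^{-1/2}\sum_{y\in Y}(-1)^{f(y)}\ket y$.
Each edge contained in $Y$ is observed with probability $2/N$, and always with the correct sign.
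A given edge lies in $Y$ with probability $q^{k+w}$, where $w$ is the number of nonzero blocks of $x$.
This probability is the same for all $N/2$ edges.
So a copy is accepted with probability at least $q^{2k}$, and an accepted result has distribution exactly $\pi_x(f)$.

For amplitude damping, the only Kraus operator that preserves all $k$ excitations is the one with no decay.
It multiplies the encoded state by $q^{k/2}$.
So a copy is accepted with probability $q^k$, again with the exact distribution.

The learner outputs the first accepted result.
In both cases there is none with probability at most $(1-q^{2k})^\ell\le\epsilon$.
All operations take time $\mathrm{poly}(m)$.

Finally, let $q=1/2$.
Encode $\ket{\psi_f}$ in a random $[[m_0,n]]$ stabilizer code with $m_0=(n+3)^2$.
A fixed non-identity Pauli operator commutes with the whole stabilizer with probability at most $2^{n-m_0}$.
By a union bound, a given set of at most $(m_0-n-3)/2$ erasures is correctable with probability at least $7/8$.
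This threshold is one standard deviation below the mean number of erasures, so it is met with constant probability.
Some fixed code therefore succeeds with constant probability, and the learner sees from the erasure pattern whether it has.
A constant number of copies gives $Q_\cN(n)=O(n^2)$.
The same holds for amplitude damping, because the dual-rail code $\ket0\mapsto\ket{01}$, $\ket1\mapsto\ket{10}$ turns two uses of it into an erasure channel with the same transmission. \qed

\section{Proofs of Proposition~\ref{prop:dark} and Theorem~\ref{thm:deliver}}
\label{app:deliver}

\begin{proof}[Proof of Proposition~\ref{prop:dark}]
We first show that $F_K(\cN^{\otimes K})\ge|\lambda|^2$ for every dimension $K$.
Let $\ket{e_i}\in A^{\otimes K}$ have $\ket1$ at site $i$ and $\ket0$ elsewhere, and use the input $K^{-1/2}\sum_i\ket i\ket{e_i}$.
Let $L_i$ be $\kb cb$ acting on site $i$, let $\Pi_0=(I-\kb cc)^{\otimes K}$, and put
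\[
P=\frac1K\sum_{i,j}\kb ij\otimes L_i\Pi_0L_j^\dagger\ \ge0 .
\]
The operator $L_i\Pi_0L_i^\dagger$ projects onto a click at site $i$ and at no other site.
These projectors are mutually orthogonal, so $\tr_RP\le I/K$.
By Eq.~\eqref{eq:F},
\[
F_K(\cN^{\otimes K})\ge\frac1{K^2}\sum_{i,j}\tr\big[L_i\Pi_0L_j^\dagger\,\cN^{\otimes K}(\kb{e_j}{e_i})\big].
\]
Each term factorizes over the sites.
A site other than $i$ and $j$ contributes $1$, because $\ket0$ never causes a click.
For $i\ne j$, the remaining two sites contribute $\bar\lambda\lambda$.
For $i=j$, the remaining site contributes $\bra c\cN(\kb11)\ket c$.
This is at least $|\lambda|^2$, since the Cauchy--Schwarz inequality over Kraus operators gives $|\lambda|^2\le\bra c\cN(\kb11)\ket c\bra b\cN(\kb00)\ket b$.

Now split the $n$ qubits into at most $k$ blocks of at most $k$ qubits each, and use the supermultiplicativity of the fidelity.
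\end{proof}

For Theorem~\ref{thm:deliver} we use density matrix exponentiation~\cite{lmr, kimmel}.
It states that, for $\tau\ge1$, $O(\tau^2/\xi)$ copies of an unknown state $\sigma$ suffice to implement $e^{-i\sigma\tau}$ to within $\xi$ in diamond norm, in any dimension.
Using $\kb11\otimes\sigma$ in place of $\sigma$ gives the controlled unitary.

\begin{proof}[Proof of Theorem~\ref{thm:deliver}]
If $F<2/N$, send a classical description of $\psi$.
This takes $O(N\log(2/\epsilon))$ sites, which is within the claimed bound.
So assume that $F\ge2/N$.

We first convert entanglement generation into transmission, as is standard~\cite{bkn}.
Let $\Omega$ and $\cD$ attain $F$, and let $\mu$ be the marginal of $\Omega$ on $R$.
By the Schmidt decomposition, there is a channel $\mathcal E$ with
\[
\Omega=(\sqrt{N\mu}\otimes I)\,(\id\otimes\mathcal E)(\Phi)\,(\sqrt{N\mu}\otimes I).
\]
Let $\chi$ be the normalized Choi state of $\mathcal G=\cD\circ\cN^{\otimes m}\circ\mathcal E$.
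Then $F$ is the expectation of $\chi$ in the pure state $(\sqrt{N\mu}\otimes I)\Phi(\sqrt{N\mu}\otimes I)$, so $\|\chi\|\ge F$.
The top eigenvector of $\chi$ gives a Kraus operator $K$ of $\mathcal G$ with $\tr K^\dagger K\ge NF$.
Write $K=U|K|$, and append $U^\dagger$ to the decoder.
Since $|K|\le I$, the new channel has entanglement fidelity at least
\[
\big(\tr|K|/N\big)^2\ge\big(\tr|K|^2/N\big)^2\ge F^2 .
\]

Next, the encoder applies a random Clifford unitary before this channel, and the decoder undoes it afterwards.
The description of the unitary takes $O(n^2)$ classical bits.
The Clifford group is a unitary $2$-design, so the result is a depolarizing channel with the same entanglement fidelity.
It maps $\psi$ to
\[
\sigma=t\psi+(1-t)I/N,\qquad\text{with a known }t\ge F^2-N^{-2}\ge\tfrac34F^2 .
\]

Finally, $e^{-i\pi\sigma/t}$ equals $I-2\psi$ up to a known phase.
One controlled application of it therefore performs the projective measurement $\{\psi,I-\psi\}$.
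The decoder applies this measurement to $r=\lceil t^{-1}\ln(3/\epsilon)\rceil$ copies of $\sigma$ and outputs the first copy that passes.
No copy passes with probability at most $(1-t)^r\le\epsilon/3$.
Each measurement is implemented with error $\epsilon/(3r)$, from $O(r/(t^2\epsilon))$ further copies.
In total this takes $\ell=O(r^2/(t^2\epsilon))=O(F^{-8}\epsilon^{-2})$ copies of $\sigma$, on $\ell m$ sites.
The $\ell$ independent Clifford descriptions are sent with total error $\epsilon/3$ on $O(\ell n^2)$ further sites.
\end{proof}

\section{Strict antidegradability of the loss channels}
\label{app:strict}

Let $0<q<1/2$, and put $\alpha=\sqrt q$ and $\nu=\sqrt{1-2q}>0$.
We order the registers as $B,B',E$.
Note that $\cK=B\otimes\mathrm{span}\{\bra b_BW\ket a\}$, and similarly for $\cK'$.

\paragraph{Erasure.}
Let $E$ have the orthonormal basis $\ket0,\ket1,\ket{\mathsf L},\ket{\mathsf R}$, and for $a\in\{0,1\}$ put
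\[
W\ket a=\alpha\ket{a,\bot,\mathsf L}+\alpha\ket{\bot,a,\mathsf R}+\nu\ket{\bot,\bot,a}.
\]
Both marginals are the erasure channel.
A vector in $\cK\cap\cK'$ has two expressions,
\[
\ket{v,\bot,\mathsf L}+\sum_a\big(\alpha\ket{v_a,a,\mathsf R}+\nu\ket{v_a,\bot,a}\big)
=\ket{\bot,w,\mathsf R}+\sum_a\big(\alpha\ket{a,w_a,\mathsf L}+\nu\ket{\bot,w_a,a}\big),
\]
for some unnormalized vectors $v,v_a,w,w_a$.
Comparing the components with $E=a$ gives $\ket{v_a}=\ket{w_a}=c_a\ket\bot$ for scalars $c_a$.
Read the $\mathsf R$ component from the left side and the $\mathsf L$ component from the right side.
This shows that the vector is $W\sum_ac_a\ket a$.

\paragraph{Amplitude damping.}
Put $W\ket0=\ket{000}$ and $W\ket1=\alpha\ket{100}+\alpha\ket{010}+\nu\ket{001}$.
Both marginals are amplitude damping with transmission $q$.
A vector in $\cK\cap\cK'$ has two expressions,
\[
\ket{v_0,0,0}+\alpha\ket{v_1,1,0}+\nu\ket{v_1,0,1}=\ket{0,w_0,0}+\alpha\ket{1,w_1,0}+\nu\ket{0,w_1,1}.
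\]
The components with $E=1$ give $\ket{v_1}=\ket{w_1}=c_1\ket0$.
The components with $E=0$ then give $\ket{v_0}=c_0\ket0+c_1\alpha\ket1$ for some $c_0$.
Hence the vector is $W(c_0\ket0+c_1\ket1)$.

\begin{thebibliography}{99}

\bibitem{hkp}
Hsin-Yuan Huang, Richard Kueng, and John Preskill.
\newblock Predicting many properties of a quantum system from very few measurements.
\newblock {\em Nature Physics}, 16, 2020.

\bibitem{gmd}
Casper Gyurik, Riccardo Molteni, and Vedran Dunjko.
\newblock Limitations of measure-first protocols in quantum machine learning.
\newblock \texttt{arXiv:2311.12618}, 2023.

\bibitem{montanaro}
Ashley Montanaro.
\newblock Quantum states cannot be transmitted efficiently classically.
\newblock {\em Quantum}, 3, 2019.

\bibitem{danaci}
Onur Danaci, Yash~J. Patel, Riccardo Molteni, Evert van Nieuwenburg, Vedran Dunjko, and Jan~A. Krzywda.
\newblock Evidence of quantum machine learning advantage with tens of noisy qubits.
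\newblock \texttt{arXiv:2605.21346}, 2026.

\bibitem{bjk}
Ziv Bar-Yossef, T.~S. Jayram, and Iordanis Kerenidis.
\newblock Exponential separation of quantum and classical one-way communication complexity.
\newblock In {\em Proceedings of the 36th ACM Symposium on Theory of Computing}, 2004.

\bibitem{memoryloss}
Mia{o}jiang Chen et al.
\newblock Quantum learning survives any memory loss short of total.
\newblock \texttt{arXiv:2611.34474}, 2026.

\bibitem{absence}
Absence and presence of noise-robust quantum learning advantage.
\newblock \texttt{arXiv:2612.11662}, 2026.

\bibitem{kang}
Hyeongu Kang, Sangwoo Jeon, and Changhun Oh.
\newblock Bound entanglement is insufficient for an exponential quantum learning advantage.
\newblock \texttt{arXiv:2607.19017}, 2026.

\bibitem{al}
Juan~Miguel Arrazola and Norbert L{\"u}tkenhaus.
\newblock Quantum communication with coherent states and linear optics.
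\newblock {\em Physical Review A}, 90, 2014.

\bibitem{kkd}
Niraj Kumar, Iordanis Kerenidis, and Eleni Diamanti.
\newblock Experimental demonstration of quantum advantage for one-way communication complexity surpassing best-known classical protocol.
\newblock {\em Nature Communications}, 10, 2019.

\bibitem{sy}
Graeme Smith and Jon Yard.
\newblock Quantum communication with zero-capacity channels.
\newblock {\em Science}, 321, 2008.

\bibitem{kdww}
Eneet Kaur, Siddhartha Das, Mark~M. Wilde, and Andreas Winter.
\newblock Extendibility limits the performance of quantum processors.
\newblock {\em Physical Review Letters}, 123, 2019.

\bibitem{mw}
Ciara Morgan and Andreas Winter.
\newblock ``Pretty strong'' converse for the quantum capacity of degradable channels.
\newblock {\em IEEE Transactions on Information Theory}, 60, 2014.

\bibitem{kondra}
Tulja~Varun Kondra et al.
\newblock Preprint on exponential strong converses for degradable and antidegradable channels, 2026.
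\newblock Cited from memory.

\bibitem{friedgut}
Ehud Friedgut.
\newblock On the measure of intersecting families, uniqueness and stability.
\newblock {\em Combinatorica}, 28, 2008.

\bibitem{hp}
Uffe Haagerup and Gilles Pisier.
\newblock Bounded linear operators between $C^*$-algebras.
\newblock {\em Duke Mathematical Journal}, 71, 1993.

\bibitem{lmr}
Seth Lloyd, Masoud Mohseni, and Patrick Rebentrost.
\newblock Quantum principal component analysis.
\newblock {\em Nature Physics}, 10, 2014.

\bibitem{kimmel}
Shelby Kimmel, Cedric Yen-Yu Lin, Guang~Hao Low, Maris Ozols, and Theodore~J. Yoder.
\newblock Hamiltonian simulation with optimal sample complexity.
\newblock {\em npj Quantum Information}, 3, 2017.

\bibitem{bruss}
Dagmar Bru{\ss}, David~P. DiVincenzo, Artur Ekert, Christopher~A. Fuchs, Chiara Macchiavello, and John~A. Smolin.
\newblock Optimal universal and state-dependent quantum cloning.
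\newblock {\em Physical Review A}, 57, 1998.

\bibitem{th}
Barbara~M. Terhal and Pawe{\l} Horodecki.
\newblock Schmidt number for density matrices.
\newblock {\em Physical Review A}, 61, 2000.

\bibitem{tropp}
Joel~A. Tropp.
\newblock An introduction to matrix concentration inequalities.
\newblock {\em Foundations and Trends in Machine Learning}, 8, 2015.

\bibitem{bds}
Charles~H. Bennett, David~P. DiVincenzo, and John~A. Smolin.
\newblock Capacities of quantum erasure channels.
\newblock {\em Physical Review Letters}, 78, 1997.

\bibitem{bdsw}
Charles~H. Bennett, David~P. DiVincenzo, John~A. Smolin, and William~K. Wootters.
\newblock Mixed-state entanglement and quantum error correction.
\newblock {\em Physical Review A}, 54, 1996.

\bibitem{zhandry}
Mark Zhandry.
\newblock How to construct quantum random functions.
\newblock In {\em Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science}, 2012.

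\bibitem{bkn}
Howard Barnum, Emanuel Knill, and Michael~A. Nielsen.
\newblock On quantum fidelities and channel capacities.
\newblock {\em IEEE Transactions on Information Theory}, 46, 2000.

\end{thebibliography}

\end{document}
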